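# A Short Proof of Sun's Equivalence Theorem for the Polyak-Łojasiewicz-Kurdyka Exponent Under Difference-of-Moreau-Envelope Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract**
S. Sun recently showed that, under suitable assumptions, a Polyak-Łojasiewicz-Kurdyka (PLK) exponent in $[1/2,1)$ is shared by a difference-of-convex (DC) function $f-g$, its difference-of-Moreau-envelope (DME) smoothing, and two potential functions. The original proof consists of four separate arguments. We give one short argument that uses only elementary convex analysis. When written in terms of the graphs of $\partial f$ and $\partial g$, the four PLK inequalities become a single inequality, imposed either on a common set or on a slice of it. One application of convexity passes from a slice to the whole set. The proof also removes two of the original hypotheses, the metric regularity of $\nabla g$ and the continuity of $f$. For exponents in $[1/2,1)$, the DME function and the two potentials are equivalent for all proper closed convex $f$ and $g$, and the DC function is equivalent to them when $g$ has a locally Lipschitz gradient. Examples show that neither of these two restrictions can be dropped.

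**Keywords** Difference-of-convex problems · Difference-of-Moreau-envelope smoothing · Polyak-Łojasiewicz-Kurdyka exponent · Minty parametrization

**Mathematics Subject Classification** 90C25 · 90C26 · 49J52

## 1 Introduction

Let $f,g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper closed convex functions, and consider the DC problem

$$\min_{x\in\mathbb R^n}F(x):=f(x)-g(x),\tag{1}$$

where $+\infty-(+\infty)=+\infty$. Following Hiriart-Urruty [4], one can smooth (1) by replacing each component with its Moreau envelope. For $\lambda>0$, this gives the DME model

$$\min_{z\in\mathbb R^n}F_\lambda(z):=e_\lambda f(z)-e_\lambda g(z),\tag{2}$$

on which the gradient methods of [11, 13] are built. Two potential functions accompany these problems. The first is used in [11] to analyze an inexact gradient method:

$$H_\lambda(x,z):=f(x)+\frac1{2\lambda}\|x-z\|^2-e_\lambda g(z).\tag{3}$$

The second appears in the analysis of proximal DC algorithms [2, 7]:

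$$H(x,y):=f(x)-\langle x,y\rangle+g^*(y).\tag{4}$$

Local convergence rates of such methods are governed by the PLK exponent of the function that they decrease [1, 5]. It is therefore useful to know when (1)–(4) have the same exponent.

The main result of Sun [12, Theorems 4.1–4.4] answers this question by passing an exponent $\alpha$ around the cycle $F\to H\to F_\lambda\to H_\lambda\to F$, under the following assumptions.

| Implication | Exponents | Assumptions in [12] | Assumptions here |
|---|---|---|---|
| $F\Rightarrow H$ | $[1/2,1)$ | $\nabla g$ locally Lipschitz and metrically regular at stationary points; or $\nabla g$ Lipschitz and $\alpha=1/2$ | $\nabla g$ locally Lipschitz |
| $H\Rightarrow F_\lambda$ | $[1/2,1)$ | none | none |
| $F_\lambda\Rightarrow H_\lambda$ | $[1/2,1)$ | $f$ continuous on its domain, or $\alpha=1/2$ | none |
| $H_\lambda\Rightarrow F$ | $[0,1)$ | $g$ differentiable | $g$ differentiable |

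Several related results preceded [12]. Liu, Pong and Takeda [7, Theorem 4.1] proved $F\Rightarrow H$ for $\alpha=1/2$ and Lipschitz $\nabla g$. Yu, Li and Pong [14, Theorem 5.1] obtained $H\Rightarrow F$ for finite-valued $g$ from their inf-projection theorem. Exponents of a single Moreau envelope, which is the case $g=0$ of (2), are studied in [5, 14]. The implication $H\Rightarrow F_\lambda$ is credited in [12] to a manuscript of Pong.

We know of no proof of the whole cycle other than the one in [12]. It treats each arrow separately, and it relies on the proof of [7, Theorem 4.1], on metric regularity theory, and on a uniformized PLK property. Our contributions are as follows.

- We prove all four implications at once, without those tools. A table of subgradients (Lemma 3.1) makes $H\Rightarrow F_\lambda$ and $H_\lambda\Rightarrow F$ immediate. The other two implications are the cases $\tau=0$ and $\tau=\lambda$ of a single estimate (Lemma 3.2).
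- The argument needs only the assumptions in the last column above. It also shows that $H$, $F_\lambda$ and $H_\lambda$ are equivalent for $\alpha\in[1/2,1)$, point by point, with no smoothness assumption.

Some ingredients are borrowed. The coordinates on the graph of a subdifferential are Minty's [8]. The sequential form of the PLK property is standard; see [6, Theorem 2.1]. Comparing function values up to a squared residual is an idea already present in [7, 12]. The value in the third row of Lemma 3.1 is the identity [12, (27)], and the lift $x\mapsto(x,x+\lambda\nabla g(x))$ is used in the proof of [12, Theorem 4.4]. What we add is the common parametrization and the single estimate that it makes possible.

Section 2 collects the preliminaries. Section 3 states and proves the equivalence, and Section 4 gives two examples on its assumptions.

## 2 Notation and preliminaries

We write $\partial h$ for the limiting subdifferential of $h$, and $\operatorname{gph}\partial h$ for its graph. A point $p$ is *critical* for $h$ if $0\in\partial h(p)$. "Differentiable" means finite and differentiable on $\mathbb R^n$. For a proper closed convex $h$ and $\tau>0$, we denote the conjugate by $h^*$ and set

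$$e_\tau h(z):=\min_u\Big\{h(u)+\frac1{2\tau}\|u-z\|^2\Big\},$$

with unique minimizer $\operatorname{prox}_{\tau h}(z)$. The following two textbook facts are the only outside results used.

**Fact 2.1** ([9, Theorems 23.5 and 25.1, Corollary 25.5.1], [3, Propositions 12.30 and 16.44]) *Let $h$ be proper, closed and convex, and let $\tau>0$.*

*(i) $b\in\partial h(u)\iff u\in\partial h^*(b)\iff h(u)+h^*(b)=\langle u,b\rangle$.*

*(ii) The function $e_\tau h$ has a $1/\tau$-Lipschitz gradient, and*

$$b\in\partial h(u)\iff u=\operatorname{prox}_{\tau h}(u+\tau b)\iff b=\nabla e_\tau h(u+\tau b).$$

*Hence every $z\in\mathbb R^n$ is uniquely of the form $u+\tau b$ with $b\in\partial h(u)$, the pair $(u,b)$ depends continuously on $z$, and $e_\tau h(z)=h(u)+\frac\tau2\|b\|^2$.*

*(iii) If $h$ is differentiable, then $\nabla h$ is continuous and $\partial h(u)=\{\nabla h(u)\}$.*

**Fact 2.2** ([10, Exercise 8.8(c), Proposition 8.12], [9, Theorem 24.4]) *Let $h=h_0+h_1$, where $h_0$ is proper, closed and convex and $h_1$ is continuously differentiable. Then $\partial h=\partial h_0+\nabla h_1$, where $\partial h_0$ is the convex subdifferential, and $\operatorname{gph}\partial h$ is closed.*

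The functions $H$, $H_\lambda$ and $F_\lambda$ are of this form. So is $F$ when $g$ is differentiable.

**Definition 2.1** Let $\alpha\in[0,1)$. A proper closed function $h$ has the *PLK property with exponent $\alpha$* at $\bar p\in\operatorname{dom}\partial h$ if there are $c,\epsilon>0$ such that

$$\operatorname{dist}(0,\partial h(p))\ge c\,(h(p)-h(\bar p))^\alpha\tag{5}$$

whenever $\|p-\bar p\|<\epsilon$ and $0<h(p)-h(\bar p)<\epsilon$. If this holds at every $\bar p\in\operatorname{dom}\partial h$, then $h$ is a *PLK function with exponent $\alpha$*.

We work with the negation of this definition. Call a sequence of real pairs $(\delta_k,r_k)$ with $r_k\ge0$ *$\alpha$-degenerate* if

$$\delta_k>0\ \text{ for large }k,\qquad\delta_k\to0,\qquad r_k=o(\delta_k^\alpha).$$

**Lemma 2.1** *Let $\alpha\in[0,1)$, and let $h$ be as in Fact 2.2.*

*(i) The PLK property with exponent $\alpha$ fails at $\bar p\in\operatorname{dom}\partial h$ if and only if there are $(p_k,v_k)\to(\bar p,0)$ in $\operatorname{gph}\partial h$ such that $(h(p_k)-h(\bar p),\|v_k\|)$ is $\alpha$-degenerate. In particular, it can fail only at a critical point.*

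*(ii) Let $(\delta_k,r_k)$ be $\alpha$-degenerate and let $0\le r_k'=O(r_k)$. Then $(\delta_k,r_k')$ is $\alpha$-degenerate. If $\alpha\ge1/2$ and $\delta_k'=\delta_k+O(r_k^2)$, then so is $(\delta_k',r_k')$.*

*Proof* (i): If the property fails, negate (5) with $c=\epsilon=1/k$ to obtain $(p_k,v_k)$. Conversely, such a sequence violates (5) for every $c$ and $\epsilon$. Since the graph is closed, it also forces $0\in\partial h(\bar p)$.

(ii): The first claim is clear. If $\alpha\ge1/2$, then $r_k^2=o(\delta_k)$, so $\delta_k'/\delta_k\to1$. □

## 3 The Equivalence of the PLK Exponent

Fix $\lambda>0$. We first state the equivalence at a single stationary point, and then list the four implications of [12] as a corollary. The proofs follow the statements.

**Theorem 3.1** (Pointwise equivalence) *Let $f,g$ be proper, closed and convex. Let $\bar y\in\partial f(\bar x)\cap\partial g(\bar x)$ and $\bar z:=\bar x+\lambda\bar y$. Consider the PLK property with exponent $\alpha$ for*

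*(a) $H$ at $(\bar x,\bar y)$;  (b) $F_\lambda$ at $\bar z$;  (c) $H_\lambda$ at $(\bar x,\bar z)$;  (d) $F$ at $\bar x$.*

*Then the following statements hold.*

*(i) If $\alpha\in[1/2,1)$, then (a), (b) and (c) are equivalent.*

*(ii) If $\alpha\in[1/2,1)$, $g$ is differentiable, and $\nabla g$ is Lipschitz near $\bar x$, then (a)–(d) are all equivalent.*

*(iii) If $\alpha\in[0,1)$ and $g$ is differentiable, then each of (a) and (c) implies (d).*

Items (i)–(iv) of the next result contain Theorems 4.1–4.4 of [12], in that order.

**Corollary 3.1** (Sun's equivalence) *Let $f,g$ be proper, closed and convex. In (i)–(iii) let $\alpha\in[1/2,1)$, and in (iv) let $\alpha\in[0,1)$. All PLK properties below are with exponent $\alpha$.*

*(i) Suppose that $g$ has a locally Lipschitz gradient. If $F$ has the PLK property at $\bar x\in\operatorname{dom}\partial F$, then $H$ has it at $(\bar x,\nabla g(\bar x))$. If $F$ is a PLK function, then so is $H$.*

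*(ii) If $\bar z\in\mathbb R^n$ and $H$ has the PLK property at $\big(\operatorname{prox}_{\lambda f}(\bar z),\operatorname{prox}_{g^*/\lambda}(\bar z/\lambda)\big)$, then $F_\lambda$ has it at $\bar z$. Moreover, $H$ is a PLK function if and only if $F_\lambda$ is.*

*(iii) $F_\lambda$ is a PLK function if and only if $H_\lambda$ is.*

*(iv) If $g$ is differentiable and $H_\lambda$ is a PLK function, then so is $F$.*

The proofs take place on the set

$$M:=\{w=(x,a,u,b):\ a\in\partial f(x),\ b\in\partial g(u)\}$$

and on its slices

$$M_\tau:=\{w\in M:\ x+\tau a=u+\tau b\},\qquad\tau\ge0.$$

For $w\in M$, define a value and a residual by

$$V(w):=H(x,b)=f(x)-g(u)-\langle b,x-u\rangle,\qquad r(w):=\|x-u\|+\|a-b\|.$$

The two expressions for $V$ agree by Fact 2.1(i). Our first lemma describes all four functions in these terms.

**Lemma 3.1** (Common parametrization) *In each row of the table below, the map $w\mapsto(p,v)$ is a homeomorphism from the indicated set onto $\operatorname{gph}\partial h$, and $h(p)$ has the indicated value. Moreover, $\kappa^{-1}r(w)\le\|v\|\le\kappa\,r(w)$ for some $\kappa>0$ depending only on $\lambda$. In the last row, $g$ is assumed differentiable.*

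| $h$ | Set | $p$ | $v$ | $h(p)$ |
|---|---|---|---|---|
| $H$ | $M$ | $(x,b)$ | $(a-b,\ u-x)$ | $V(w)$ |
| $H_\lambda$ | $M$ | $(x,u+\lambda b)$ | $\big(a-b+\frac{x-u}\lambda,\ \frac{u-x}\lambda\big)$ | $V(w)+\frac1{2\lambda}\Vert x-u\Vert^2$ |
| $F_\lambda$ | $M_\lambda$ | $u+\lambda b$ | $a-b$ | $V(w)+\frac1{2\lambda}\Vert x-u\Vert^2$ |
| $F$ | $M_0$ | $x$ | $a-b$ | $V(w)$ |

*Proof* We compute the subdifferentials by Fact 2.2.

For $H$, we have $\partial H(x,b)=(\partial f(x)-b)\times(\partial g^*(b)-x)$, and $u\in\partial g^*(b)$ means $b\in\partial g(u)$.

For $H_\lambda$, write $z=u+\lambda b$ with $b\in\partial g(u)$, as in Fact 2.1(ii). Then

$$\partial H_\lambda(x,z)=\Big(\partial f(x)+\frac{x-z}\lambda\Big)\times\Big\{\frac{z-x}\lambda-b\Big\},$$

$$H_\lambda(x,z)=f(x)+\frac1{2\lambda}\|x-z\|^2-g(u)-\frac\lambda2\|b\|^2.$$

Substituting $x-z=(x-u)-\lambda b$ gives the second row. In these two rows, $(p,v)$ is an invertible linear function of $w$, and $v$ is an invertible linear function of $(x-u,a-b)$.

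For $F_\lambda$, write the same $z$ also as $x+\lambda a$ with $a\in\partial f(x)$. By Fact 2.1(ii), this determines $w\in M_\lambda$ continuously in $z$, and $\nabla F_\lambda(z)=a-b$. Since $x=\operatorname{prox}_{\lambda f}(z)$, we have $F_\lambda(z)=H_\lambda(x,z)$. Here $r(w)=(1+\lambda)\|v\|$.

For $F$, we have $\partial F(x)=\partial f(x)-\nabla g(x)$. The inverse map is $(x,v)\mapsto(x,\nabla g(x)+v,x,\nabla g(x))$, which is continuous. Here $V(w)=F(x)$ and $r(w)=\|v\|$. □

Now take $\bar x,\bar y$ as in Theorem 3.1 and put $\bar w:=(\bar x,\bar y,\bar x,\bar y)$. This point lies in every slice and has $r(\bar w)=0$. The next lemma moves nearby points of $M$ into a slice, while changing $V$ only to second order.

**Lemma 3.2** (Moving into a slice) *Suppose that either $\tau>0$, or $\tau=0$ and $g$ is differentiable with $\nabla g$ Lipschitz near $\bar x$. Then for every $w\in M$ near $\bar w$ there is $w'\in M_\tau$ such that*

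$$\|w'-w\|=O(r(w)),\qquad V(w')-V(w)=O(r(w)^2),$$

*with constants independent of $w$. In particular, $r(w')=O(r(w))$.*

*Proof* Let $G:=e_\tau g$ if $\tau>0$, and $G:=g$ if $\tau=0$. In both cases, $\nabla G$ is $L$-Lipschitz near $\bar x+\tau\bar y$ for some $L$, and by Fact 2.1,

$$b\in\partial g(u)\iff b=\nabla G(u+\tau b).\tag{6}$$

Given $w=(x,a,u,b)\in M$ near $\bar w$, set

$$b':=\nabla G(x+\tau a),\qquad u':=x+\tau(a-b'),\qquad w':=(x,a,u',b').$$

Then $u'+\tau b'=x+\tau a$, so (6) shows that $w'\in M_\tau$. By (6) again,

$$\|b'-b\|\le L\|(x-u)+\tau(a-b)\|=O(r(w)).$$

It follows that $u'-x=\tau(a-b')=O(r(w))$, and hence $\|w'-w\|=O(r(w))$.

The convex function $H(x,\cdot)$ has the subgradient $u-x$ at $b$ and the subgradient $u'-x$ at $b'$. Therefore

$$\langle u-x,\,b'-b\rangle\le V(w')-V(w)\le\langle u'-x,\,b'-b\rangle,$$

and both bounds are $O(r(w)^2)$. □

*Proof of Theorem 3.1* Call a sequence $w_k\to\bar w$ in $M$ *bad* if $(V(w_k)-V(\bar w),\,r(w_k))$ is $\alpha$-degenerate. In each row of Lemma 3.1, the point $\bar w$ corresponds to $(\bar p,0)$, where $\bar p$ is the point named in the theorem, and $h(\bar p)=V(\bar w)$.

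(i) and (ii): In each row, $\|v\|$ is comparable to $r(w)$ and $h(p)=V(w)+O(r(w)^2)$. Since $\alpha\ge1/2$, Lemma 2.1 shows that the PLK property fails at $\bar p$ exactly when the set in that row contains a bad sequence. This set is $M$ for (a) and (c), $M_\lambda$ for (b), and $M_0$ for (d).

A bad sequence in $M_\tau$ is also one in $M$. Conversely, Lemmas 3.2 and 2.1(ii) turn a tail of a bad sequence in $M$ into a bad sequence in $M_\tau$. Taking $\tau=\lambda$ proves (i), and taking $\tau=0$ then proves (ii).

(iii): On $M_0$ we have $x=u$, so $h(p)=V(w)$ exactly in the rows of $H$, $H_\lambda$ and $F$. Thus Lemma 2.1 applies with no restriction on $\alpha$. If (d) fails, then $M_0$ contains a bad sequence, and that sequence shows that (a) and (c) fail. □

*Proof of Corollary 3.1* By Lemma 2.1(i), only critical points need to be checked. In Lemma 3.1, $v=0$ holds exactly when $r(w)=0$, that is, when $w=(\bar x,\bar y,\bar x,\bar y)$ with $\bar y\in\partial f(\bar x)\cap\partial g(\bar x)$. So the critical points of the four functions are exactly the points in (a)–(d), and Theorem 3.1 gives all the statements about PLK functions.

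For the pointwise statement in (i), a critical point of $H$ of the form $(\bar x,\nabla g(\bar x))$ has $\bar y=\nabla g(\bar x)$, and Theorem 3.1(ii) applies. For the one in (ii), a critical point $\bar z=\bar x+\lambda\bar y$ of $F_\lambda$ satisfies $\operatorname{prox}_{\lambda f}(\bar z)=\bar x$. It also satisfies $\operatorname{prox}_{g^*/\lambda}(\bar z/\lambda)=\bar y$, because $\bar x\in\partial g^*(\bar y)$. Hence Theorem 3.1(i) applies. □

**Remark 3.1** In [12], metric regularity serves to find an element of $\partial g^*(y)$ close to $x$, and continuity of $f$ serves to keep $H_\lambda(x,z)-F_\lambda(z)$ small. Neither step is needed here, because only small subgradients can violate (5). A small subgradient already supplies a point $u\in\partial g^*(b)$ close to $x$, and Lemma 3.2 then controls the function values.

## 4 Two Examples on the Assumptions

In both examples, $n=1$ and $\bar x=\bar y=\bar z=0$.

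**Example 4.1** (The restriction $\alpha\ge1/2$) Let $f=|\cdot|$ and $g=0$. Then $F(x)=|x|$, while $H(x,y)$ equals $|x|$ for $y=0$ and $+\infty$ otherwise. Both have the PLK property at the origin with every exponent in $[0,1)$. However, $F_\lambda(z)=z^2/(2\lambda)$ near $0$, which has no exponent below $1/2$. So parts (i) and (ii) of Theorem 3.1 fail for each $\alpha<1/2$.

**Example 4.2** (The Lipschitz condition on $\nabla g$) Fix $\alpha\in[1/2,1)$ and an integer $m\ge2$ with $\alpha<1-\frac1{2m}$. Let

$$g(x)=\frac m{m+1}|x|^{1+1/m},\qquad f(x)=g(x)+\frac{x^2}2.$$

Then $F(x)=x^2/2$, so (d) holds. For $s\downarrow0$, take

$$x=s^m,\qquad a=b=s+s^m,\qquad u=(s+s^m)^m.$$

These points $w$ lie in $M$ and tend to $\bar w=0$. They satisfy $r(w)=u-x=O(s^{2m-1})$ and $V(w)\to0=V(\bar w)$. By the Fenchel-Young inequality, $V(w)\ge F(x)=s^{2m}/2$. Hence

$$r(w)/V(w)^\alpha=O(s^{2m-1-2m\alpha})\to0.$$

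Thus $M$ contains a bad sequence, and (a), (b) and (c) all fail. Here $g'$ is continuous and has a locally Lipschitz inverse, so it is metrically regular at the origin. Continuity and metric regularity of $\nabla g$ therefore cannot replace the Lipschitz condition in Theorem 3.1(ii).

## 5 Conclusions

For exponents in $[1/2,1)$, the PLK properties of $H$, $H_\lambda$ and $F_\lambda$ are one condition on the graphs of $\partial f$ and $\partial g$. In particular, whether $F_\lambda$ is a PLK function with such an exponent does not depend on $\lambda$. When $\nabla g$ is locally Lipschitz, the same condition characterizes the PLK property of $F$. This recovers the equivalence of [12] from one table and one convexity estimate, without metric regularity of $\nabla g$ or continuity of $f$.
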